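\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\rho_{\mathsf{mm}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof that Entanglement is Necessary\\ for Optimal Mixedness Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With entangled measurements, $O(d/\epsilon^2)$ copies of a $d$-dimensional state are enough to tell whether it is maximally mixed or $\epsilon$-far from maximally mixed. Bubeck, Chen, and Li showed that a tester which measures one copy at a time, even adaptively, needs $\Omega(d^{4/3}/\epsilon^2)$ copies. Chen, Huang, Li, and Liu later raised this to the optimal $\Omega(d^{3/2}/\epsilon^2)$.

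We give a short, self-contained proof of the optimal bound, with an explicit constant and in every dimension. It consists of diagonalizing a $2\times 2$ matrix and computing the variance of a martingale. It uses no information theory, no concentration of measure, no estimates on random matrices, and no truncation to a good event.
\end{abstract}

\section{Introduction}

The subject of this paper is \emph{quantum mixedness testing}. A tester receives $N$ copies of an unknown state $\rho\in\C^{d\times d}$. It must accept if $\rho$ is the maximally mixed state $\mm\triangleq I/d$, and reject if $\norm{\rho-\mm}_1\ge\epsilon$. This is the quantum counterpart of uniformity testing, and a basic case of checking that a device prepares the state it is supposed to.

O'Donnell and Wright~\cite{OW15} showed that the copy complexity of this task is $\Theta(d/\epsilon^2)$. Their tester measures all copies jointly, so it needs a large quantum memory. A tester without such a memory measures each copy separately, and can do so in two ways:
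\begin{itemize}
\item \emph{nonadaptively}, by committing to all $N$ measurements in advance;
\item \emph{adaptively}, by choosing each measurement after seeing the earlier outcomes.
\end{itemize}
Bubeck, Chen, and Li~\cite{BCL20} proved that nonadaptive testers need $\Omega(d^{3/2}/\epsilon^2)$ copies. Their main theorem is that adaptive testers need $\Omega(d^{4/3}/\epsilon^2)$ copies, so that entanglement is necessary for the optimal rate. Chen, Huang, Li, and Liu~\cite{CHLL22} then improved the adaptive bound to $\Omega(d^{3/2}/\epsilon^2)$, which is tight~\cite{BCL20,CLO22}.

Our contribution is a simpler proof. We show the following, which contains all three lower bounds for unentangled testers.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\epsilon\le1$. Suppose a tester makes unentangled, possibly adaptive, measurements on $N$ copies of $\rho\in\C^{d\times d}$, and distinguishes $\rho=\mm$ from $\norm{\rho-\mm}_1\ge\epsilon$ with probability at least $2/3$. Then
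\[
N\ \ge\ \frac{d^{3/2}}{24\,\epsilon^2}.
\]
\end{theorem}

\noindent
As in~\cite{BCL20}, the tester may be randomized and its measurements may have infinitely many outcomes. For success probability $1/2+\theta$, the same proof gives $N\ge\theta d^{3/2}/(4\epsilon^2)$.

\subsection{Overview of the techniques}

We study the probability $f(\rho)$ that the tester accepts, which is a polynomial in the entries of $\rho$. We move from $\mm$ to an $\epsilon$-far state along a line of diagonal matrices, raising half of the eigenvalues and lowering the rest, and show that $f$ changes slowly along the way.

\paragraph{Trading one diagonal derivative for many off-diagonal ones}
After a random change of basis, we may assume that $f(\rho)$ depends only on the spectrum of $\rho$. There are two ways to push a pair of eigenvalues apart. One can change the two diagonal entries, which acts at first order, or add an off-diagonal entry between them, which acts at second order. The function $f$ cannot tell these apart. Hence its derivative along our line is \emph{exactly} a multiple of a Laplacian $\Delta f$, the sum of its second derivatives in about $d^2/4$ off-diagonal directions.

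\paragraph{Bounding the Laplacian}
The likelihood of a transcript is a product of $N$ linear functions of $\rho$. Differentiating twice gives $|\Delta f|\le 2\,\E|\sum_{u<t}\iprod{G_u,G_t}|$, where $G_t$ is the logarithmic gradient of the $t$-th factor. The expectation is taken under one fixed state, not under a mixture. Whatever measurement the tester picks, $G_t$ has mean zero given the past. So the sum is a martingale, and its variance can be bounded one measurement at a time. Adaptivity needs no further attention.

\subsection{Related work}

\paragraph{Earlier proofs}
The proof in~\cite{BCL20} applies the chain rule for KL divergence to a Haar-random version of Paninski's instance~\cite{Pan08}. It relies on a pointwise lower bound for the likelihood ratio, an iterated H\"older inequality, Weingarten calculus, and concentration on the unitary group. We keep this instance, which also appears in~\cite{OW15}, but use nothing about the Haar measure except its invariance.

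The proof in~\cite{CHLL22} uses a Gaussian perturbation, conditioned to give a valid state far from $\mm$. It derives a recursion for the likelihood ratio from Isserlis' theorem, and controls the recursion by bootstrapping and a maximal inequality.

The simplest earlier route that we know of is due to Acharya, Dharmavarapu, Liu, and Yu~\cite{ADLY26}, whose framework also handles restricted families of measurements. It extends to adaptive testers the approach of Liu and Acharya~\cite{LA24}, which perturbs $\mm$ with independent random signs. The KL divergence is bounded through the information that the transcript carries about these signs, as in the classical work~\cite{ACLST22}. A sign perturbation gives a valid far state only with high probability, so this route also needs an operator norm bound for a random matrix and a treatment of the exceptional signs. In our proof every state is explicit, and neither the divergence bound nor the information bound is needed.

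\paragraph{Origins of the ingredients}
The individual ingredients below are not new. A martingale of the form $\sum_{u<t}\iprod{G_u,G_t}$, taken under the null hypothesis, is the leading term of the likelihood ratio in~\cite{CHLL22}. Rubin~\cite{Rub26} bounds its variance as we do, in the setting of fermionic Gaussian states. Both works must then control the remaining terms. The two variance bounds in Lemma~\ref{lem:one} are elementary versions of the Fisher information inequalities of Gill and Massar~\cite{GM00} and of Braunstein and Caves~\cite{BC94}. The analogous product of a trace and an operator norm governs the bounds of~\cite{ACLST22,ADLY26}. Lemma~\ref{lem:identity} is the eigenvalue repulsion of second-order perturbation theory, familiar from Dyson's Brownian motion~\cite{Dys62}.

Integrating along a path of hypotheses is also a known method. Closest to our argument is the work of Z.~Liu~\cite{Liu26} on estimating moments of a state. It differentiates the law of the transcript along a path of spectra, expands the derivative into cycles grouped by their latest round, and treats good and exceptional transcripts separately. Lee and Wadhwa~\cite{LW26} integrate along a path of Gaussian priors to prove lower bounds for purity estimation. The point of the present paper is that for mixedness testing, the repulsion identity expresses the whole derivative through the one martingale above, with no remainder.

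\subsection{Notation}

We write $\norm{\cdot}_1$ for the trace norm, $\iprod{A,B}\triangleq\Tr(A^\dagger B)$, and $\norm{A}\triangleq\iprod{A,A}^{1/2}$ for the Hilbert--Schmidt norm. The matrix units are $E_{jk}$, and $\re A$ is the entrywise real part of $A$. For a function $f$ on Hermitian matrices, $\partial_Vf(\rho)$ and $\partial_V^2f(\rho)$ are the first and second derivatives of $b\mapsto f(\rho+bV)$ at $b=0$.

\paragraph{Roadmap}
\begin{itemize}[itemsep=0.1em]
\item Section~\ref{sec:setup}: the measurement model and the hard instance.
\item Section~\ref{sec:proof}: proof of Theorem~\ref{thm:main} from a bound on $\Delta f$.
\item Section~\ref{sec:moments}: proof of the bound on $\Delta f$.
\item Appendix~\ref{app:variants}: two variants, not needed for Theorem~\ref{thm:main}.
\end{itemize}

\section{Unentangled Testers and the Hard Instance}\label{sec:setup}

\subsection{The Measurement Model}

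We work in the model of~\cite{BCL20}.

\begin{definition}
A \emph{POVM} consists of a measure $\mu$ on a space of outcomes and a measurable family of psd matrices $M_y\in\C^{d\times d}$ with $\int M_y\,\dd\mu(y)=I$. Measuring $\rho$ gives an outcome with law $\Tr(M_y\rho)\,\dd\mu(y)$.
\end{definition}

By discarding outcomes with $M_y=0$ and moving a scalar factor from $M_y$ into $\mu$, we may assume that $\Tr M_y=d$ for all $y$. Then $\mu$ is the law of the outcome under $\mm$.

\begin{definition}
An \emph{unentangled tester} first draws a random seed $x_0$, independently of $\rho$. For $t=1,\dots,N$, it measures the $t$-th copy with a POVM that depends measurably on $x_{<t}\triangleq(x_0,\dots,x_{t-1})$, and gets an outcome $x_t$. It then accepts with some probability $T(x)\in[0,1]$ determined by the \emph{transcript} $x=(x_0,\dots,x_N)$.
\end{definition}

Let $M^{(t)}$ be the POVM element observed in round $t$. It is a function of $x_0,\dots,x_t$ alone. Let $\E_\rho$ denote expectation over the transcript when the state is $\rho$. Multiplying the conditional densities of the $N$ rounds shows that the law of $x$ under $\rho$ has density $\prod_t\Tr(M^{(t)}\rho)$ with respect to its law under $\mm$. The \emph{acceptance probability} is therefore
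\begin{equation}\label{eq:f}
f(\rho)\triangleq\E_\rho[T]=\E_{\mm}\Big[T\prod_{t=1}^N\Tr(M^{(t)}\rho)\Big].
\end{equation}
The integrand is a polynomial in $\rho$ with bounded coefficients. So $f$ is a polynomial, and we may differentiate under the expectation.

\subsection{The Hard Instance}

\begin{construction}\label{con}
Let $r\triangleq\lfloor d/2\rfloor$ and $s\triangleq d-r$. For each of the $rs$ pairs $j\le r<k$, let
\[
Z_{jk}\triangleq E_{jj}-E_{kk},\qquad V_{jk}\triangleq\tfrac12(E_{jk}+E_{kj}).
\]
Define
\[
Z\triangleq\sum_{j\le r<k}Z_{jk}=\diag(\underbrace{s,\dots,s}_{r},\underbrace{-r,\dots,-r}_{s}),
\qquad \rho_a\triangleq\mm+aZ,\qquad a_*\triangleq\frac{\epsilon}{2rs}.
\]
\end{construction}

We have $\Tr Z=0$, and $a_*r\le1/d$ because $2s\ge d$. Thus $\rho_a$ is a state for $0\le a\le a_*$, and is positive definite for $0\le a<a_*$. The path starts at $\rho_0=\mm$ and ends at distance $\norm{\rho_{a_*}-\mm}_1=2rs\,a_*=\epsilon$.

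The key quantity in the proof is the off-diagonal Laplacian
\[
\Delta f(\rho)\triangleq\sum_{j\le r<k}\partial^2_{V_{jk}}f(\rho).
\]

\section{Proof of the Adaptive Lower Bound}\label{sec:proof}

Call $f$ \emph{invariant} if $f(U\rho U^\dagger)=f(\rho)$ for all states $\rho$ and unitaries $U$. For such $f$, the Laplacian determines the derivative along the path.

\begin{lemma}\label{lem:identity}
If $f$ is an invariant polynomial and $0<a<a_*$, then $\partial_Zf(\rho_a)=2ad\cdot\Delta f(\rho_a)$.
\end{lemma}

\begin{proof}
Fix $j\le r<k$. For small $b$, the matrix $\rho_a+bV_{jk}$ is a state. It is diagonal apart from the block
\[
\begin{pmatrix}\alpha&b/2\\ b/2&\beta\end{pmatrix},
\qquad \alpha=\tfrac1d+as,\quad\beta=\tfrac1d-ar,
\]
in rows and columns $j,k$. Since $\alpha-\beta=ad$, this block has eigenvalues $\alpha+\eta(b)$ and $\beta-\eta(b)$, where
\[
\eta(b)=\tfrac12\Big(\sqrt{(ad)^2+b^2}-ad\Big)=\frac{b^2}{4ad}+O(b^4).
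\]
So $\rho_a+bV_{jk}$ and $\rho_a+\eta(b)Z_{jk}$ have the same spectrum, and invariance gives
\[
f(\rho_a+bV_{jk})=f(\rho_a+\eta(b)Z_{jk}).
\]
Differentiating twice at $b=0$ yields $\partial^2_{V_{jk}}f(\rho_a)=\frac1{2ad}\,\partial_{Z_{jk}}f(\rho_a)$. Now sum over $j$ and $k$.
\end{proof}

The restriction to unentangled measurements enters through the next estimate, which we prove in Section~\ref{sec:moments}.

\begin{theorem}\label{thm:laplacian}
If $f$ is the acceptance probability of an unentangled tester on $N$ copies and $0<a<a_*$, then $|\Delta f(\rho_a)|\le\sqrt2\,Nd^{3/2}$.
\end{theorem}

For comparison, the swap test is an entangled measurement on just two copies. It has $f(\rho)=(1+\Tr\rho^2)/2$, and so $\Delta f=rs/2\approx d^2/8$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Modify the tester so that it draws one Haar-random unitary $U$ as part of its seed, and replaces every POVM element $M$ by $U^\dagger MU$. It remains an unentangled tester. Its acceptance probability becomes $\E_Uf(U\rho U^\dagger)$, which is invariant. It still succeeds with probability at least $2/3$, because conjugation by $U$ preserves the distance to $\mm$. We may therefore assume that $f$ is invariant.

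Correctness means that $f(\rho_0)\ge2/3$ and $f(\rho_{a_*})\le1/3$. By Lemma~\ref{lem:identity} and Theorem~\ref{thm:laplacian},
\begin{equation}\label{eq:final}
\frac13\le f(\rho_0)-f(\rho_{a_*})\le\int_0^{a_*}2ad\,|\Delta f(\rho_a)|\,\dd a\le\sqrt2\,Nd^{5/2}a_*^2.
\end{equation}
For every $d\ge2$ we have $rs\ge2d^2/9$, so $a_*\le9\epsilon/(4d^2)$. The right-hand side of~\eqref{eq:final} is thus at most $8N\epsilon^2/d^{3/2}$, and the theorem follows.
\end{proof}

\section{Second Moment Bounds}\label{sec:moments}

It remains to prove Theorem~\ref{thm:laplacian}. Fix $\rho=\rho_a$ with $0<a<a_*$. For a POVM element $M$, define the real $r\times s$ matrix
\[
G(M)\triangleq\left(\frac{\Tr(MV_{jk})}{\Tr(M\rho)}\right)_{j\le r<k}
=\frac{\re(\text{upper right $r\times s$ block of }M)}{\Tr(M\rho)}.
\]
These matrices are uniformly bounded, since $\Tr M=d$ and $\rho$ is positive definite.

\subsection{A Single Measurement}

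\begin{lemma}\label{lem:one}
Measure $\rho$ with any POVM, let $y$ be the outcome, and let $G=G(M_y)$. Then
\begin{enumerate}[label=(\Roman*)]
\item $\E\,G=0$;
\item $\E\norm{G}^2\le d^2$;
\item $\E\iprod{A,G}^2\le d\,\norm{A}^2$ for every fixed real $r\times s$ matrix $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the first $r$ rows of $M_y^{1/2}$, let $C$ be its last $s$ rows, and let $p=\Tr(M_y\rho)$. These are functions of $y$, which has law $p\,\dd\mu$. We have
\[
M_y=\begin{pmatrix}BB^\dagger&BC^\dagger\\ CB^\dagger&CC^\dagger\end{pmatrix},
\qquad G=\frac{\re(BC^\dagger)}{p},\qquad p\ge\frac{\norm{B}^2}{d}.
\]
The inequality holds because $\rho$ is diagonal and its first $r$ entries are at least $1/d$.

From $\int M_y\,\dd\mu=I$ we get $\int BC^\dagger\,\dd\mu=0$, which gives (I), and also $\int CC^\dagger\,\dd\mu=I_s$. By Cauchy--Schwarz, $\norm{BC^\dagger}\le\norm{B}\,\norm{C}$ and $|\iprod{A,BC^\dagger}|=|\iprod{AC,B}|\le\norm{B}\,\norm{AC}$. Hence
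\begin{align*}
\E\norm{G}^2&\le\int\frac{\norm{B}^2\norm{C}^2}{p}\,\dd\mu\le d\int\norm{C}^2\,\dd\mu=d\cdot s\le d^2,\\
\E\iprod{A,G}^2&\le\int\frac{\norm{B}^2\norm{AC}^2}{p}\,\dd\mu\le d\int\norm{AC}^2\,\dd\mu=d\,\norm{A}^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laplacian}}

\begin{proof}
Define
\[
G_t\triangleq G(M^{(t)}),\qquad S_t\triangleq\sum_{u\le t}G_u,\qquad
Q\triangleq\sum_{u<t}\iprod{G_u,G_t}=\sum_{t=1}^N\iprod{S_{t-1},G_t},
\]
with $S_0=0$. Since $\Tr\big(M^{(t)}(\rho+bV_{jk})\big)=\Tr(M^{(t)}\rho)\,\big(1+b\,(G_t)_{jk}\big)$, equation~\eqref{eq:f} gives
\[
f(\rho+bV_{jk})=\E_\rho\Big[T\prod_{t=1}^N\big(1+b\,(G_t)_{jk}\big)\Big].
\]
The second derivative at $b=0$ is twice the coefficient of $b^2$. Summing over $j$ and $k$,
\begin{equation}\label{eq:TQ}
\Delta f(\rho)=2\,\E_\rho[TQ].
\end{equation}

Conditioning on $x_{<t}$ fixes both $S_{t-1}$ and the POVM of round $t$. So Lemma~\ref{lem:one} applies conditionally to $G_t$, with $A=S_{t-1}$. By (I), the terms $G_t$ and $\iprod{S_{t-1},G_t}$ have mean zero given $x_{<t}$. All cross terms therefore vanish in expectation when we expand $\norm{S_t}^2$ and $Q^2$. Using (II) and then (III),
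\begin{align*}
\E_\rho\norm{S_t}^2&=\sum_{u\le t}\E_\rho\norm{G_u}^2\le t\,d^2,\\
\E_\rho[Q^2]&=\sum_{t=1}^N\E_\rho\iprod{S_{t-1},G_t}^2\le d\sum_{t=1}^N\E_\rho\norm{S_{t-1}}^2\le\frac{N^2d^3}{2}.
\end{align*}
As $0\le T\le1$, equation~\eqref{eq:TQ} gives $|\Delta f(\rho)|\le2\,\E_\rho[Q^2]^{1/2}\le\sqrt2\,Nd^{3/2}$.
\end{proof}

\appendix

\section{Two Variants of the Lower Bound}\label{app:variants}

\paragraph{Larger $\epsilon$}
The range $\epsilon\le1$ in Theorem~\ref{thm:main} is the full range in which the instance of~\cite{BCL20} is a state. Unequal blocks reach any $\epsilon$ bounded away from $2$. Let $0<\gamma\le1/2$, $d\ge1/\gamma$, and $\epsilon\le2(1-\gamma)$, and take $r=\lfloor\gamma d\rfloor$ in Construction~\ref{con}. Then $s\ge(1-\gamma)d$, so $a_*r\le1/d$ still holds, and the proof of~\eqref{eq:final} is unchanged. Since $rs\ge\gamma d^2/4$, we get $N=\Omega(\gamma^2d^{3/2}/\epsilon^2)$.

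\paragraph{Measurements with few outcomes}
Suppose every POVM has at most $K\le d$ outcomes. Conjugation by $U$ preserves this property. In Lemma~\ref{lem:one}, the values of $G$ now span a space of dimension at most $K$. Summing (III) over an orthonormal basis of this space improves (II) to $\E\norm{G}^2\le Kd$. The bound in Theorem~\ref{thm:laplacian} becomes $\sqrt{2K}\,Nd$, and so $N\ge d^2/(24\sqrt K\,\epsilon^2)$. This recovers \cite[Corollary~1.4]{ADLY26}.

\end{document}
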